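\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ten}[1]{\boldsymbol{\mathcal{#1}}}
\newcommand{\T}{\ten T}
\newcommand{\Th}{\widehat{\ten T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\mat}{mat}

\title{Worst-Case Error Growth of the Adaptive Sequential\\ Core Interpolative Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

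\begin{document}
\maketitle

\begin{abstract}
\noindent
In this work, we study how the error of the adaptive sequential core interpolative decomposition (CoreID) of Zhang, Fornace, and Lindsey grows with the tensor order $d$. We consider the unsketched algorithm with $k=mr$ indices per mode, where $r$ is the reference Tucker rank and the oversampling factor $m$ exceeds an absolute constant. On explicit nonnegative tensors, the algorithm amplifies the Tucker error by a factor exponential in $d\rho$, until the error is comparable to the norm of the tensor. Here $\rho=m^{-1/3}$ for nuclear maximization, and $\rho=(m\log m)^{-1/2}$ for norm sampling in expectation. We prove upper bounds with the same exponents, up to constant factors, after adding $e^{-m/4}$ to the relative Tucker error. The oversampling needed to make such a guarantee independent of $d$ is therefore $\Theta(d^3)$ and $\Theta(d^2/\log d)$, respectively. We also show that every deterministic selection rule that depends only on the Gram matrix has worst-case error ratio at least $e^{\Omega(d/m)}-1$, and we give such a rule with ratio at most $2\sqrt d\,e^{O(d/m)}$.
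\end{abstract}

\section{Introduction}

Interpolative decompositions (IDs) build a low-rank approximation out of entries of the data, so that properties such as sparsity and nonnegativity carry over to the compressed form. For a tensor $\T\in\R^{n_1\times\cdots\times n_d}$, a core interpolative decomposition (CoreID) is a Tucker approximation whose core is a subtensor $\T_{J_1,\ldots,J_d}$ \cite{MSK,ZFL}. See \cite{PM} for a survey.

Zhang, Fornace, and Lindsey \cite{ZFL} compute a CoreID by the following \emph{adaptive sequential approach}. Set $\T_1=\T$, and for $i=1,\ldots,d$:
\begin{enumerate}
\item Form the flattening $A_i=\mat_{(\cdot,i)}\T_i$, whose columns are indexed by mode $i$.
\item Choose a set $J_i$ of $k$ columns of $A_i$ with a matrix column selection method.
\item Compute the least squares satellite $X_i=(A_i)_{:,J_i}^\dagger A_i$, and let $\T_{i+1}$ be the tensor with flattening $(A_i)_{:,J_i}X_i$.
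\end{enumerate}
The output $\Th=\T_{d+1}$ is a Tucker tensor with core $\T_{J_1,\ldots,J_d}$. It is compared with $\T^{(r)}$, a best approximation of multilinear rank at most $(r,\ldots,r)$. We write $k=mr$ and call $m$ the oversampling factor.

The error bound of \cite[Theorem 2.2]{ZFL} does not involve the sizes $n_i$, but it is exponential in $d$. Its constant is at least $2^{d-1}$ however large $m$ is. The sequentially truncated higher-order SVD loses only a factor $\sqrt d$ \cite{VVM}, a gap pointed out in \cite[Remark 2.3]{ZFL}. We ask whether the exponential growth really occurs, and how much oversampling removes it.

\subsection{Previous Works}

\textbf{Error bounds for CoreID.}
The bound of Minster, Saibaba, and Kilmer \cite{MSK} depends on the mode sizes. The adaptive sequential approach removes this dependence. For nuclear maximization, \cite[Example 2.5]{ZFL} states the bound
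\begin{equation}\label{eq:old}
\|\T-\Th\|\le 2\cdot3^{d-1}\|\T-\T^{(r)}\|+3^{d-1}e^{-m/2}\|\T\|.
\end{equation}
The same paper gives a counterexample for processing the modes independently. We know of no published lower bound on the order dependence of the adaptive sequential approach.

\textbf{QR-based selection.}
The implementations in \cite{ZFL} choose one column at a time and project it out of the others. \emph{Norm sampling}, or randomly pivoted QR, draws a column with probability proportional to its squared residual norm \cite{DRVW,DV,CETW}. Its analysis for matrices was recently sharpened in \cite{Epperly}. \emph{Nuclear maximization} takes the column with the largest \emph{gain}, meaning the largest decrease in the squared norm of the residual \cite{Altschuler,FL}. The third method, norm maximization, takes the longest residual column. Even for matrices, it can need a number of columns proportional to the matrix size \cite{CETW}. Our upper bounds start from the formula for the expected residual in \cite{CETW}.

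\textbf{Volume sampling and bias.}
Our results on deterministic rules use the determinant identities behind volume sampling \cite{DRVW,GS} and the block Gram matrix from the column selection lower bounds of \cite{DV,GS}. Our examples exploit the bias of subsampled least squares, which is well known for a single regression problem \cite{DW,NGDL}. The new point is how quickly this bias can compound over the modes of a tensor.

\subsection{Our Contributions}

All results concern the algorithm above, in exact arithmetic and without sketching, with $m$ at least an absolute constant. Define the rate
\begin{equation}\label{eq:rho}
\rho=\begin{cases}m^{-1/3}&\text{for nuclear maximization},\\
(m\log m)^{-1/2}&\text{for norm sampling}.\end{cases}
\end{equation}
Errors for norm sampling are measured in expectation.
\begin{itemize}
\item \textbf{Exponential growth for arbitrarily large oversampling.}
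For both methods and every $r\ge1$, we construct nonnegative tensors whose Tucker error is amplified exponentially in $d\rho$, until the error is of order $\|\T\|$ (Theorem~\ref{thm:lower}). The example for nuclear maximization also applies if every matrix column selection problem is solved optimally.

\item \textbf{Matching exponents.}
We replace the factors $3^{d-1}$ in \eqref{eq:old} by $e^{6d\rho}$ for both methods, with $e^{-m/4}$ in the additive term (Theorem~\ref{thm:upper}). A bound of this form with a constant independent of $d$ thus takes $m=\Theta(d^3)$ for nuclear maximization and $m=\Theta(d^2/\log d)$ for norm sampling (Corollary~\ref{cor:threshold}). As $m\to\infty$ the constant tends to $2$. For nuclear maximization, no smaller limit is valid for all orders (Proposition~\ref{prop:two}).

\item \textbf{A barrier for deterministic selection.}
Every deterministic rule that sees only the Gram matrix of the flattening has worst-case error ratio at least $e^{d/(200m)}-1$. One such rule has ratio at most $2\sqrt d\,e^{16d/m}$ (Theorems~\ref{thm:detlower} and~\ref{thm:detupper}).
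\end{itemize}
The lower bounds are statements about these algorithms, and not about the best CoreID of a tensor. Their constants are small, so they describe high orders.

\subsection{Notation and Outline}

The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\log$ is the natural logarithm. The numbers $m$ and $r$ are positive integers, $k=mr$, and all mode sizes are at least $k$. For a matrix $A$, we write $\Pi_J$ for the orthogonal projector onto the span of the columns $A_{:,J}$. Step 3 replaces $A_i$ by $\Pi_{J_i}A_i$. Hence $\|\T_{i+1}\|\le\|\T_i\|$, and processing a mode of size $k$ changes nothing. If the residual vanishes before $k$ columns are chosen, the set is completed arbitrarily. The symbols $c$, $C$, $m_0$ and the constants in $O(\cdot)$ denote positive absolute constants.

Section~\ref{sec:qr} treats the two QR-based methods and Section~\ref{sec:det} treats deterministic rules. The longer proofs are in the appendices.

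\section{CoreID with QR-Based Selection}\label{sec:qr}

We first derive the upper bound in Section~\ref{sec:upper}, since its proof shows what a hard instance must look like. In Section~\ref{sec:product} we reduce the algorithm on a family of tensors to a scalar recursion. We use this reduction for the lower bounds in Section~\ref{sec:lower}, and draw consequences for oversampling in Section~\ref{sec:over}.

\subsection{An Improved Error Bound}\label{sec:upper}

A column selection step discards some noise, but it also moves the low-rank part of the matrix. The next lemma keeps track of both effects.

\begin{lemma}\label{lem:step}
Let $A$ and $Z$ be matrices of the same shape, and let $U$ have $r$ orthonormal columns whose span contains the row space of $Z$. For a column set $J$, put
\[
\eps=\|A-Z\|,\qquad R=A-\Pi_JA,\qquad a=\|RU\|^2,\qquad b=\|R\|^2 .
\]
Then $\|\Pi_JA-Z\|^2\le\eps^2+2\eps\sqrt a+2a-b$.
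\end{lemma}

\begin{proof}
Complete $U$ to an orthogonal matrix $(U\mid V)$. The triangle inequality gives
\[
\|(\Pi_JA-Z)U\|^2\le\|(A-Z)U\|^2+2\eps\sqrt a+a.
\]
Since $ZV=0$, we also have $\|(\Pi_JA-Z)V\|^2=\|AV\|^2-\|RV\|^2=\|(A-Z)V\|^2-(b-a)$. Add the two relations.
\end{proof}

The distance to $Z$ can therefore grow only if $b$ is small compared with $\eps\sqrt a$. Standard matrix ID guarantees bound $b$ from above. What we need is a bound on $a$ that improves when $b$ is small.

\begin{lemma}\label{lem:residual}
In Lemma~\ref{lem:step}, let $|J|=k$ and $m\ge m_0$, and let $z\ge0$ satisfy $z^2\ge\eps^2+(1-1/r)^{k/2}\|A\|^2$.
\begin{enumerate}
\item[(i)] If $J$ is chosen by nuclear maximization, then $b\le2z^2$ and $a^2\le6z^2b/m$.
\item[(ii)] If $J$ is chosen by norm sampling, then
\[
\E a\le\frac{6z^2}{m},\qquad \E\big[a\,\one_{\{b\le m^{-1/3}z^2\}}\big]\le\frac{24z^2}{m\log m}.
\]
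\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:residual}.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $m\ge m_0$, and run the adaptive sequential approach with nuclear maximization or norm sampling. With $\rho$ as in \eqref{eq:rho}, every tensor $\T$ of order $d$ satisfies
\[
\E\|\T-\Th\|\le\big(1+e^{6d\rho}\big)\|\T-\T^{(r)}\|+e^{6d\rho}\,\xi,
\]
where $\xi=(1-1/r)^{k/4}\|\T\|\le e^{-m/4}\|\T\|$. In particular, there is no additive term when $r=1$.
\end{theorem}

\begin{proof}
Put $z_i^2=\|\T_i-\T^{(r)}\|^2+\xi^2$. Condition on $\T_i$, and apply both lemmas with $A=A_i$, $Z=\mat_{(\cdot,i)}\T^{(r)}$ and $z=z_i$. Lemma~\ref{lem:step} gives $z_{i+1}^2-z^2\le2z\sqrt a+2a-b$.

For nuclear maximization we have $a\le b\le2z^2$, so
\[
z_{i+1}^2-z^2\le5z\sqrt a-b\le5z(6z^2b/m)^{1/4}-b\le8m^{-1/3}z^2 .
\]
The last step uses $\max_{b\ge0}(Mb^{1/4}-b)=3(M/4)^{4/3}$.

For norm sampling, on the event $b>m^{-1/3}z^2$ we have $2z\sqrt a-b\le z^2a/b\le m^{1/3}a$. On the complementary event we use Jensen's inequality and the second bound in (ii). For large $m$ this gives
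\[
\E z_{i+1}^2-z^2\le\big(2\sqrt{24}\,\rho+6m^{-2/3}+12/m\big)z^2\le11\rho z^2 .
\]
In both cases $\E z_{d+1}\le e^{6d\rho}z_1$. Finally, $\|\T-\Th\|\le\|\T-\T^{(r)}\|+z_{d+1}$ and $z_1\le\|\T-\T^{(r)}\|+\xi$.
\end{proof}

\subsection{Product Tensors}\label{sec:product}

Let $d\ge3$ and $D=\lfloor d/3\rfloor\ge d/5$. For $i=1,\ldots,D$, take a nonzero \emph{signal} matrix $S_i$ with $r$ rows and a nonzero \emph{noise} matrix $N_i$ with at most $k^2-r$ rows. Both have the same number $n\ge k$ of columns, which may depend on $i$. Let $\ten S_i,\ten N_i\in\R^{n\times k\times k}$ have the $k^2\times n$ flattenings
\[
\mat_{(\cdot,1)}\ten S_i=\frac1{\|S_i\|}\begin{pmatrix}S_i\\0\end{pmatrix},\qquad
\mat_{(\cdot,1)}\ten N_i=\frac1{\|N_i\|}\begin{pmatrix}0\\N_i\end{pmatrix}.
\]
Their nonzero rows are disjoint. For $\eta\in(0,1]$ define
\begin{equation}\label{eq:product}
\T=\ten S_1\otimes\cdots\otimes\ten S_D+\eta\,\ten N_1\otimes\cdots\otimes\ten N_D.
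\end{equation}
To reach order $d$, take the outer product with at most two coordinate vectors of $\R^k$. The first term has multilinear rank at most $(r,\ldots,r)$, so
\begin{equation}\label{eq:near}
\|\T\|^2=1+\eta^2,\qquad\|\T-\T^{(r)}\|\le\eta .
\end{equation}
We call the first mode of each factor \emph{active}. The other modes have size $k$, so processing them has no effect.

\begin{lemma}\label{lem:product}
On input \eqref{eq:product}, in any processing order, the current tensor is always the sum of a signal product and a noise product with disjoint supports. Let $\alpha$ and $\beta$ be their squared norms. When the $i$th active mode is processed, the flattening has the same Gram matrix as
\begin{equation}\label{eq:small}
M=\begin{pmatrix}\sqrt\alpha\,S_i/\|S_i\|\\ \sqrt\beta\,N_i/\|N_i\|\end{pmatrix}.
\end{equation}
If $J$ is selected, the new values of $\alpha$ and $\beta$ are the squared norms of the upper and lower blocks of $\Pi_JM$. If the final value of $\beta$ is positive and $\omega=\alpha/\beta$ is the final signal-to-noise ratio, then
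\begin{equation}\label{eq:final}
\|\T-\Th\|\ge\max\big\{\sqrt\beta,\ (1+\omega)^{-1/2}\big\}-\eta .
\end{equation}
\end{lemma}

\begin{proof}
We argue by induction on the steps. The $i$th factors are unchanged until their active mode is processed. Each row of that flattening is a multiple of a row of $S_i$ or of $N_i$, determined by the two other indices of factor $i$. For each row of $S_i$ the squared multipliers sum to $\alpha/\|S_i\|^2$, and for each row of $N_i$ they sum to $\beta/\|N_i\|^2$. So the Gram matrix is $K=M^\top M$.

The step multiplies the flattening on the right by $P=I_{:,J}K_{J,J}^\dagger K_{J,:}$. This changes only the $i$th factor of each product and keeps zero rows zero. Since $MP=\Pi_JM$, the new squared norms are as claimed.

The squared distance from $\Th$ to the first term of \eqref{eq:product} is at least $(1-\sqrt\alpha)^2+\beta$. This is at least $\beta$. It is also at least $\beta/(\alpha+\beta)$, the squared distance from $(1,0)$ to the line spanned by $(\sqrt\alpha,\sqrt\beta)$. The triangle inequality gives \eqref{eq:final}.
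\end{proof}

\subsection{Lower Bounds}\label{sec:lower}

The ratio $\omega$ starts at $\eta^{-2}$, and we want each active step to lower it. We take $S_i=I_r\otimes S$ and $N_i=I_r\otimes N$ for all $i$, where $\otimes$ is now the Kronecker product and $S$ is a single row.

For nuclear maximization, let $p=\lceil m^{2/3}\rceil$ and $\zeta=p^{1/4}$, and set
\begin{equation}\label{eq:nucblock}
\begin{pmatrix}S\\N\end{pmatrix}=
\left(\begin{array}{ccc}1&\one_p^\top&0\\\hline
\zeta+\zeta^{-1}&\zeta\one_p^\top&0\\0&I_p&0\\0&0&3I_{m-1}\end{array}\right).
\end{equation}
The method selects the first column, and the last $m-1$ columns act as decoys that use up the rest of its budget. The $p$ middle columns are then rebuilt from the first column. Each loses one unit of squared noise in the third block row, but relative to its signal it gains more than two units in the second row. The total squared noise is of order $p^{3/2}$, so the relative change is of order $p^{-1/2}\asymp m^{-1/3}$.

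For norm sampling, with $\rho=(m\log m)^{-1/2}$, set
\begin{equation}\label{eq:sampblock}
\begin{pmatrix}S\\N\end{pmatrix}=
\left(\begin{array}{ccc}2&1&0\\\hline
2(1+\rho)\sqrt m&\sqrt m&0\\0&0&I_{m-1}\end{array}\right).
\end{equation}
The first draw from the two leading columns causes no bias to first order. The bias comes from the chance that the other column is drawn later. That chance is smaller when the noisier column was drawn first.

\begin{proposition}\label{prop:drift}
Let $m\ge m_0$, and let $\omega$ and $\omega'$ be the signal-to-noise ratios before and after an active step.
\begin{enumerate}
\item[(i)] For \eqref{eq:nucblock}, nuclear maximization selects the unique set of $k$ columns with the least Frobenius error, and $\omega'\le\omega/(1+m^{-1/3}/22)$.
\item[(ii)] For \eqref{eq:sampblock}, norm sampling gives $\E[\omega'\mid\omega]\le(1-c\rho)\,\omega+2c\rho$.
\end{enumerate}
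\end{proposition}

\begin{proof}
See Appendices~\ref{app:nuc} and~\ref{app:samp}.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $r\ge1$, $m\ge m_0$, $d\ge3$ and $\eta\in(0,1]$. For each method in \eqref{eq:rho}, there is a nonnegative tensor $\T$ of order $d$, with mode sizes at most $2k$ and satisfying \eqref{eq:near}, such that for every processing order
\begin{equation}\label{eq:lower}
\E\|\T-\Th\|\ge\big(3+\eta^{-2}e^{-2cd\rho}\big)^{-1/2}-\eta\ \ge\ \tfrac12\min\big\{1,\ \eta\,e^{cd\rho}\big\}-\eta .
\end{equation}
For nuclear maximization the number $3$ can be replaced by $1$, and the same bound holds when an optimal column subset is chosen in every mode.
\end{theorem}

\begin{proof}
Iterate Proposition~\ref{prop:drift} over the $D\ge d/5$ active steps. After decreasing $c$, the final ratio satisfies $\omega\le\eta^{-2}e^{-2cd\rho}$ in case (i), and $\E\omega\le2+\eta^{-2}e^{-2cd\rho}$ in case (ii). Now use \eqref{eq:final} and the convexity of $\omega\mapsto(1+\omega)^{-1/2}$.
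\end{proof}

\begin{remark}
For $\eta=e^{-cd\rho}$, the input is exponentially close to rank $r$ and the expected error is at least $1/2-\eta$. This is not caused by rare events. By Markov's inequality for $1+\omega$, for any $\delta\in(0,1)$ the error is at least $\sqrt\delta/2-\eta$ with probability at least $1-\delta$.
\end{remark}

\subsection{The Required Oversampling}\label{sec:over}

\begin{corollary}\label{cor:threshold}
Fix $\Gamma\ge3$, and let $r\ge1$, $d\ge3$ and $m>\max\{m_0,4\log(6\Gamma+2)\}$. For either method in \eqref{eq:rho}, the guarantee
\begin{equation}\label{eq:guarantee}
\E\|\T-\Th\|\le\Gamma\big(\|\T-\T^{(r)}\|+e^{-m/4}\|\T\|\big)\quad\text{for all $\T$ of order $d$}
\end{equation}
holds if $d\rho\le1/10$, and fails if $cd\rho>\log(6\Gamma+2)$. As $d\to\infty$, the least $m$ in this range for which it holds is $\Theta(d^3)$ for nuclear maximization and $\Theta(d^2/\log d)$ for norm sampling. The implied constants depend only on $\Gamma$.
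\end{corollary}

\begin{proof}
Theorem~\ref{thm:upper} gives the first claim, since $e^{0.6}<2$. For the second, take $\eta=e^{-m/4}$ in Theorem~\ref{thm:lower}. The right side of \eqref{eq:guarantee} is at most $3\Gamma\eta$, while \eqref{eq:lower} exceeds $3\Gamma\eta$. Solving $\rho\asymp1/d$ for $m$ gives the two orders.
\end{proof}

Norm sampling thus needs less oversampling in the worst case at high order, although nuclear maximization is the more accurate method in the low-order experiments of \cite{ZFL}. As $m\to\infty$, the constant in Theorem~\ref{thm:upper} tends to $2$. For nuclear maximization, further oversampling cannot bring it down to $1$.

\begin{proposition}\label{prop:two}
Let $k\ge3$, $d\ge23$ and $\eta\in(0,1]$. There is a tensor of order $d$ satisfying \eqref{eq:near} for which nuclear maximization gives $\|\T-\Th\|\ge(2-C/d)\,\eta$.
\end{proposition}

\begin{proof}
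See Appendix~\ref{app:two}.
\end{proof}

\section{CoreID with Deterministic Selection}\label{sec:det}

Theorem~\ref{thm:lower} shows that a more accurate matrix ID does not prevent exponential growth. We now ask what a different deterministic selection criterion could achieve.

\begin{definition}
A \emph{deterministic Gram rule} chooses $k$ columns of $A$ as a function of $A^\top A$.
\end{definition}

With ties broken by index, this class includes norm maximization, nuclear maximization, strong rank-revealing QR \cite{GE}, and optimal subset selection. We place no restriction on running time.

\begin{theorem}\label{thm:detlower}
Let $r\ge1$, $m\ge8$ and $d\ge3$. For every deterministic Gram rule there is a tensor of order $d$, with mode sizes at most $4k$, on which the adaptive sequential approach returns $\Th\ne\T$ with
\[
\|\T-\Th\|\ge\big(e^{d/(200m)}-1\big)\|\T-\T^{(r)}\|.
\]
\end{theorem}

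\begin{proof}
See Appendix~\ref{app:detlower}.
\end{proof}

A Gram matrix does not reveal how it splits into signal and noise. We can therefore fix the matrix, read off the selection, and only then choose the split. The resulting tensor depends on the rule and on the processing order, and its noise level must be small in terms of $d$, $m$ and $r$.

The exponent $d/m$ is optimal for this class. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $A^\top A$, with orthonormal eigenvectors $v_j$ chosen as a function of $A^\top A$. If $A$ has rank at most $k$, select the lexicographically first $k$-set that spans its columns. Otherwise put $w_j=1/r$ for $j\le r$ and $w_j=\lambda_j/\sum_{l>r}\lambda_l$ for $j>r$. Select the first $k$-set $J$ whose residual $R=A-\Pi_JA$ satisfies
\begin{equation}\label{eq:rule}
\sum_jw_j\|Rv_j\|^2\le\frac{2}{k+1}\|R\|^2 .
\end{equation}
As Lemma~\ref{lem:step} suggests, this rule controls the direction of the residual and not its size.

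\begin{theorem}\label{thm:detupper}
A set satisfying \eqref{eq:rule} always exists. For $m\ge8$, the adaptive sequential approach with this rule gives, for every tensor of order $d$,
\[
\|\T-\Th\|\le2\sqrt d\;e^{16d/m}\,\|\T-\T^{(r)}\|.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:detupper}.
\end{proof}

We make no claim about the cost of this rule. Its role is to show that the exponent in Theorem~\ref{thm:detlower} cannot be improved beyond a constant factor.

\section{Conclusion}

The exponential dependence on the order in the analysis of the adaptive sequential CoreID is real for nuclear maximization and norm sampling, for every fixed $m\ge m_0$. Allowing an additive term exponentially small in $m$, the worst-case growth rates per mode are of order $m^{-1/3}$ and $(m\log m)^{-1/2}$. Among deterministic Gram rules, the best possible rate is of order $1/m$. We have not determined the constants in these rates, the effect of sketching on them, or whether the factor $\sqrt d$ in Theorem~\ref{thm:detupper} is needed.

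\appendix

\section{Additional proofs for QR-based selection}

\subsection{Proof of Lemma~\ref{lem:residual}}\label{app:residual}

Let $H_t$ be the Gram matrix of the residual after $t$ selections. Put $a_t=\tr(U^\top H_tU)$ and $b_t=\tr H_t$, so that $a=a_k$ and $b=b_k$. We read $0/0$ as $0$. Selecting column $j$ subtracts the positive semidefinite rank-one matrix $H_te_je_j^\top H_t/(H_t)_{jj}$. Hence norm sampling satisfies
\begin{equation}\label{eq:expected}
\E[H_{t+1}\mid H_t]=H_t-H_t^2/b_t ,
\end{equation}
as in \cite{CETW}. The largest gain is at least the average gain, so nuclear maximization satisfies
\begin{equation}\label{eq:gain}
g_t:=b_t-b_{t+1}\ge\tr(H_t^2)/b_t .
\end{equation}
Let $\tail_q(H)$ be the sum of all but the $q$ largest eigenvalues of $H$. By the Cauchy--Schwarz inequality, for $q\ge1$,
\begin{equation}\label{eq:cs}
\frac{\tr H_t^2}{b_t}\ge\frac{(b_t-\tail_q H_t)^2}{q\,b_t}\ge\frac{b_t-2\tail_q H_t}{q},
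\qquad
\tr H_t^2\ge\tr(U^\top H_t^2U)\ge\frac{a_t^2}{r}.
\end{equation}
We have $\tail_r H_t\le\tail_r H_0\le\eps^2$. Both methods therefore satisfy $\E b_{t+1}-2\eps^2\le(1-1/r)(\E b_t-2\eps^2)$. With $t_0=\lceil k/2\rceil$ and $q_0=k-t_0\ge k/3$, it follows that
\begin{equation}\label{eq:burn}
\E b_{t_0}\le2\eps^2+(1-1/r)^{t_0}\|A\|^2\le2z^2 .
\end{equation}

\textbf{Part (i).}
The bound $b\le2z^2$ follows from \eqref{eq:burn}. Assume $b>0$, as otherwise $a=0$, and put $\phi=\tr(H_k^2)/b$. We claim that $g_t\ge\phi$ for every $t<k$.

If not, take the largest $t<k$ with $g_t<\phi$. Put $q=k-t$ and $y=b_t-b$, so that $y\ge qg_t$. The matrix $H_t-H_k$ is positive semidefinite, with rank at most $q$ and trace $y$. Thus
\[
\tr H_t^2\ge\tr H_k^2+\tr\big((H_t-H_k)^2\big)\ge\phi b+y^2/q>g_t(b+y)=g_tb_t,
\]
which contradicts \eqref{eq:gain}.

Summing the claim over $t_0\le t<k$ gives $\phi\le2z^2/q_0\le6z^2/k$. By \eqref{eq:cs}, $a^2\le r\phi b\le6z^2b/m$.

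\textbf{Part (ii).}
Let $F_{t_0}\supseteq\cdots\supseteq F_k$ be events, with $F_t$ determined by $H_t$. Put $\bar a_t=\E[a_t\one_{F_t}]$ and $\bar b_t=\E[b_t\one_{F_t}]$. By \eqref{eq:expected}, \eqref{eq:cs} and Cauchy--Schwarz,
\[
\bar a_{t+1}\le\bar a_t-\E\Big[\one_{F_t}\frac{a_t^2}{rb_t}\Big]\le\bar a_t-\frac{\bar a_t^{\,2}}{r\bar b_t}.
\]
We may assume $\bar a_k>0$. Then $1/\bar a_{t+1}\ge1/\bar a_t+1/(r\bar b_t)$, and so
\begin{equation}\label{eq:harmonic}
\bar a_k\le r\Big(\sum_{t=t_0}^{k-1}\frac1{\bar b_t}\Big)^{-1}.
\end{equation}
If every $F_t$ is the sure event, then $\bar b_t\le2z^2$, and \eqref{eq:harmonic} gives $\E a\le2rz^2/q_0\le6z^2/m$.

For the second bound, let $\delta=m^{-1/3}$ and $F_t=\{\tail_{k-t}H_t\le\delta z^2\}$. Eigenvalue interlacing gives $\tail_qH_t\le\tail_{q-1}H_{t+1}$. So these events decrease, and $F_k=\{b\le\delta z^2\}$. Applying \eqref{eq:cs} with $q=k-t$ on $F_t$ gives
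\[
\bar b_{t+1}-2\delta z^2\le\frac{q-1}{q}\big(\bar b_t-2\delta z^2\big).
\]
The product of these factors telescopes, so \eqref{eq:burn} yields $\bar b_{k-q}\le2z^2(\delta+q/q_0)$ for $1\le q\le q_0$. For large $m$ we have $\delta+1/q_0\le m^{-1/4}$, and therefore
\[
\sum_{q=1}^{q_0}\frac1{\bar b_{k-q}}\ge\frac{q_0}{2z^2}\log\frac1{\delta+1/q_0}\ge\frac{k\log m}{24z^2}.
\]
Substituting this into \eqref{eq:harmonic} completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:drift}(i)}\label{app:nuc}

Up to a scalar, the matrix \eqref{eq:small} consists of $r$ mutually orthogonal copies of \eqref{eq:nucblock}, with the first row multiplied by some $s>0$. In one copy, call the columns $x_0,x_1,\ldots,x_p$, followed by $m-1$ decoys. Each decoy is orthogonal to all other columns and has gain $9$. We take $m\ge28$, so that $p\ge10$. Below, the \emph{error} of a copy is the total squared residual of $x_0,\ldots,x_p$.

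\textbf{Errors and gains.}
If $x_0$ is selected, the residuals of $x_1,\ldots,x_p$ have Gram matrix $I+\gamma\one\one^\top$. Here $\gamma$ is the squared distance from $(s,\zeta)$ to the line spanned by $(s,\zeta+\zeta^{-1})$, so $\gamma\le\zeta^{-2}=p^{-1/2}$. The error is
\[
e_*=p(1+\gamma)\le p+\sqrt p .
\]
A further column $x_j$ has gain at most $1+\gamma+p\gamma^2\le3$. Selecting it leaves a Gram matrix of the same form, with $\gamma/(1+\gamma)$ in place of $\gamma$. So all later gains of these columns are also at most $3$.

If instead a single $x_j$ with $j\ge1$ is selected, put $L=s^2+\zeta^2\ge1$. Each of the other $p-1$ middle columns has squared residual $(2L+1)/(L+1)\ge3/2$. The error is at least $\frac32(p-1)>p+\sqrt p\ge e_*$. If nothing is selected, the error is at least $p^{3/2}+p>e_*+9$.

\textbf{The selected set.}
Let $J_*$ consist of the $r$ columns $x_0$ and all $r(m-1)$ decoys, so $|J_*|=k$. Suppose a proper subset of $J_*$ has been selected. Every remaining column of $J_*$ has gain at least $9$. A column outside $J_*$ either has gain at most $3$, or has smaller gain than the unselected $x_0$ in its copy. Thus nuclear maximization selects $J_*$.

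To see that $J_*$ is optimal, minimize the total squared residual plus $9|J|$ over all sets $J$. Each decoy contributes $9$ whether or not it is selected. In one copy, the choice $\{x_0\}$ costs $e_*+9$. The empty set and the other singletons cost more. A choice of $j\ge2$ columns has error at least $e_*-3j$, as we see by adding $x_0$ to it. It therefore costs at least $e_*+6j>e_*+9$. So $J_*$ is a minimizer, and it is the only minimizer of size $k$.

\textbf{The new ratio.}
Each $x_j$ with $j\ge1$ is replaced by $\kappa x_0$, where $\kappa=\langle x_0,x_j\rangle/\|x_0\|^2\in(0,1]$. Put $w=1+p\kappa^2\le p+1$. Then
\[
\omega=\frac{(p+1)s^2}{\|N\|^2},\qquad
\omega'=\frac{ws^2}{w(\zeta+\zeta^{-1})^2+9(m-1)}\le\frac{(p+1)s^2}{(p+1)(\zeta+\zeta^{-1})^2+9(m-1)}.
\]
We have $\|N\|^2=(\zeta+\zeta^{-1})^2+p(\zeta^2+1)+9(m-1)\le15p^{3/2}$. The last denominator above exceeds $\|N\|^2$ by $p(1+\zeta^{-2})\ge p$. Since $p\le2m^{2/3}$, we get $\omega/\omega'\ge1+1/(15\sqrt p)\ge1+m^{-1/3}/22$. \qed

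\subsection{Proof of Proposition~\ref{prop:drift}(ii)}\label{app:samp}

If $\omega=0$ then $\omega'=0$, so assume $\omega>0$. Up to a scalar, the columns of \eqref{eq:small} are $r(m-1)$ decoys of unit norm and $r$ pairs
\[
x=2\big(s,(1+\rho)\sqrt m\big),\qquad y=\big(s,\sqrt m\big),
\]
for some $s>0$. The first coordinate is signal and the second is noise. Distinct pairs and decoys are mutually orthogonal. There are $k+r$ linearly independent columns, so exactly $r$ are left out. Put
\[
\nu=\|N\|^2\in[5m,7m],\qquad\chi=\frac{s^2}{s^2+m},\qquad\lambda=\frac{\chi}{\log m}.
\]
All estimates below are for large $m$ and are uniform in $s$ and $r$.

\textbf{The effect on one pair.}
Let $\sigma$ be the change in the squared signal of a pair, divided by $5s^2$. Let $\upsilon$ be the change in its squared noise, divided by $\nu$. Both vanish if the two columns are selected, and both lie in $[-1,0]$ if neither is. For the other cases, note that
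\[
\|x\|^2=4\|y\|^2\big(1+(1-\chi)(2\rho+\rho^2)\big),\qquad\langle x,y\rangle=2\|y\|^2\big(1+(1-\chi)\rho\big).
\]
If only $x$ is selected, then $y$ becomes $\kappa x/2$ with $\kappa=1-(1-\chi)\rho+O(\rho^2)$, and
\[
\sigma=\frac{\kappa^2-1}{5},\qquad\upsilon=\frac m\nu\big(\kappa^2(1+\rho)^2-1\big).
\]
If only $y$ is selected, then $x$ becomes $2\kappa'y$ with $\kappa'=1+(1-\chi)\rho$, and
\[
\sigma=\frac{4(\kappa'^2-1)}{5},\qquad\upsilon=\frac{4m}\nu\big(\kappa'^2-(1+\rho)^2\big).
\]
In both cases $\sigma$ and $\upsilon$ are $O(\rho)$. With $\mu=2\chi m/\nu+\frac25(1-\chi)\ge\frac27$, expansion gives
\begin{equation}\label{eq:cases}
\upsilon-\sigma=\begin{cases}\mu\rho+O(\rho^2)&\text{if only $x$ is selected},\\-4\mu\rho+O(\rho^2)&\text{if only $y$ is selected}.\end{cases}
\end{equation}

\textbf{Continuous time.}
We use the standard embedding by exponential clocks (cf.\ \cite{AK}). Let each column be drawn at a rate equal to its current squared residual norm, until all columns are drawn. The first $k$ draws have the law of norm sampling. By orthogonality, the pairs and decoys evolve independently. Each decoy is drawn at an exponential time of rate $1$.

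Fix a pair, with draw times $t_1<t_2$. The time $t_1$ is exponential with rate at least $5m$. Independently of $t_1$, the column $x$ comes first with probability at least $4/5$. We have $\det(x,y)^2=4s^2/\log m$, and the squared residual of the second column is this number divided by the squared norm of the first. Hence $t_2-t_1$ is exponential with a rate in $[\lambda/2,\lambda]$ if $x$ came first, and with rate $4\lambda$ if $y$ came first.

Let $\tau$ be the $(k-1)$st smallest, or equivalently the $r$th largest, of the $k+r-2$ draw times outside the pair. It is independent of the pair. On the event $t_1<\tau$, the first column of the pair is selected, and the second is selected exactly when $t_2<\tau$.

If $t_1>\tau$, then fewer than $r$ decoy times exceed $t_1$. Replacing $t_1$ by an exponential time of rate $1$ only makes this more likely, so by symmetry
\begin{equation}\label{eq:miss}
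\Pr(t_1>\tau)\le\frac{r}{r(m-1)+1}\le\frac2m .
\end{equation}
Since $\rho^2\le1/m$, it follows that $\E(\sigma^2+\upsilon^2)=O(1/m)$. Put $v=\lambda(\tau-t_1)$. Conditioning on $t_1$ and $\tau$, and using \eqref{eq:cases} and \eqref{eq:miss}, we obtain
\begin{equation}\label{eq:bias}
\E(\upsilon-\sigma)\ge\tfrac45\mu\rho\;\E\big[(e^{-v}-e^{-4v})\one_{\{v>0\}}\big]-O(1/m).
\end{equation}

\textbf{The size of $v$.}
Each of the following events has probability at most $1/10$.
\begin{itemize}
\item $t_1>\frac14\log m$. This follows from the rate of $t_1$.
\item $\tau<\frac12\log m$. On this event fewer than $r$ decoy times exceed $\frac12\log m$. Their number is binomial with mean $r(m-1)/\sqrt m\ge40r$, so Chebyshev's inequality applies.
\item $\tau>100/\lambda$. On this event at least $r$ outside times exceed $100/\lambda$. Since $1/\lambda\ge\log m$ and $\E t_2\le3/\lambda$, the expected number of such times is at most $rm^{-99}+2r\cdot\frac3{100}\le r/10$. Markov's inequality applies.
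\end{itemize}
Thus $v\in[\chi/4,100]$ with probability at least $7/10$. The function $(e^{-v}-e^{-4v})/v$ is bounded below by a positive constant on $(0,100]$. By \eqref{eq:bias}, there is an absolute constant $c>0$ with
\begin{equation}\label{eq:bias2}
\E(\upsilon-\sigma)\ge2c\chi\rho-O(1/m).
\end{equation}

\textbf{The new ratio.}
We have $\omega'/\omega=(1+\bar\sigma)/(1+\bar\upsilon)$. Here $\bar\sigma$ is the average of $\sigma$ over the pairs, and $\bar\upsilon$ is the average of $\upsilon$ minus a term in $[0,1/\nu]$ for the unselected decoys. At least $r(m-2)$ decoys are selected, so $1+\bar\upsilon\ge(m-2)/\nu\ge1/8$. Therefore
\[
\frac{\omega'}{\omega}=1-(\bar\upsilon-\bar\sigma)+\frac{\bar\upsilon(\bar\upsilon-\bar\sigma)}{1+\bar\upsilon}
\le1-(\bar\upsilon-\bar\sigma)+O(\bar\sigma^2+\bar\upsilon^2).
\]
By convexity, $\E(\bar\sigma^2+\bar\upsilon^2)=O(1/m)$. With \eqref{eq:bias2} this gives $\E\omega'\le\omega\,(1-2c\chi\rho+C/m)$.

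Finally, $\omega=5s^2/\nu\le s^2/m$, so $\chi\ge\omega/(1+\omega)$ and $\chi\omega\ge\omega-1$. For large $m$ we also have $C/m\le c\rho$. Hence $\E\omega'\le(1-c\rho)\omega+2c\rho$. \qed

\subsection{Proof of Proposition~\ref{prop:two}}\label{app:two}

We use the familiar fact that many projections through small angles can rotate a vector with little loss of length. Let $D=\lfloor(d-1)/2\rfloor$ and $\theta=5\pi/D<\pi/2$. Define the complex matrix of unit norm
\[
B=\frac{1}{\sqrt{5(k-1)}}\;I_{k-1}\otimes\big(2,\ e^{\mathrm i\theta}\big).
\]
The outer product of $D$ copies of $B$ is a tensor of order $2D$. Stack its real and imaginary parts along a new mode, and add a mode of size one if $d$ is even. This gives a real tensor $\ten N$ of order $d$ and unit norm. Add one new index to every mode. Let $\T$ be $\eta\ten N$ together with an entry $1$ at the position where all indices are new. Then \eqref{eq:near} holds. After padding with zeros, every mode except the $D$ column modes has size $k$.

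At a column mode, the Gram matrix is $1\oplus\beta\operatorname{Re}(B^*B)$, where $0<\beta\le1$ is the current squared norm of the noise. Up to a common factor at most $1/5$, each $2\times2$ block is the Gram matrix of $(2,0)$ and $(\cos\theta,\sin\theta)$. These columns have gains $4+\cos^2\theta$ and $1+4\cos^2\theta$. After the first is chosen, the second has gain $\sin^2\theta$. Nuclear maximization therefore selects the new index and the first column of every block.

This replaces $(2,e^{\mathrm i\theta})$ by $(2,\cos\theta)$ in one factor and preserves the product form. If $\eta\widehat{\ten N}$ is the final noise, then
\[
\langle\ten N,\widehat{\ten N}\rangle=\operatorname{Re}\Big(\frac{4+e^{\mathrm i\theta}\cos\theta}{5}\Big)^D
=\operatorname{Re}\Big(1+\frac{\mathrm i\pi}{D}+O(D^{-2})\Big)^D=-1+O(1/D).
\]
Hence $\|\T-\Th\|\ge\eta\,\langle\ten N,\ten N-\widehat{\ten N}\rangle\ge(2-C/d)\,\eta$. \qed

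\section{Additional proofs for deterministic selection}

\subsection{Proof of Theorem~\ref{thm:detlower}}\label{app:detlower}

We choose the factors of \eqref{eq:product} one at a time, in processing order. This is legitimate because, by Lemma~\ref{lem:product}, the Gram matrix at an active step does not depend on later factors.

\textbf{Claim.} There is a number $\Omega=\Omega(m,r)\ge1$ with the following property. Whenever $\omega=\alpha/\beta\ge\Omega$, the next factor can be chosen so that the new values $\alpha',\beta'$ satisfy
\[
\text{(a)}\quad\alpha'+\beta'\le(1-1/r)(\alpha+\beta)\qquad\text{or}\qquad\text{(b)}\quad\beta'\ge\Big(1+\frac1{18m}\Big)\beta .
\]

To prove this, let $p=4m$, $\zeta=2p$ and $u=\one_p/\sqrt p$. Define $L>\zeta^2$, the matrix $B$, and the acute angle $\phi$ by
\[
\frac{1+L-\zeta^2}{p-1+\zeta^2}=\omega,\qquad B=(I_p+Luu^\top)^{1/2},\qquad\sin^2\phi=\frac{\zeta^2}{L}.
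\]
Every unit vector $y$ at angle $\phi$ from $u$ satisfies
\[
\|y^\top B\|^2=1+L-\zeta^2,\qquad\|(I-yy^\top)B\|^2=p-1+\zeta^2 .
\]
For any $r$ such vectors, set
\[
S_i=\diag\big(y_1^\top B,\ldots,y_r^\top B\big),\qquad N_i=\diag\big((I-y_1y_1^\top)B,\ldots,(I-y_ry_r^\top)B\big).
\]
These matrices have $r+4k\le k^2$ rows in total. By the choice of $L$, the Gram matrix of \eqref{eq:small} is the multiple of $I_r\otimes B^2$ with trace $\alpha+\beta$. The selected set is thus the same for all choices of the $y_l$. Let it contain $j_l$ columns of block $l$. If some $j_l=0$, that block is lost and (a) holds.

Otherwise let $\Pi_l$ project onto the span of the selected columns of $B$ in block $l$, and let $\theta_l$ be the angle between $u$ and $\Pi_lu$. Since $Bu=\sqrt{1+L}\,u$, the Sherman--Morrison formula gives
\[
\cos^2\theta_l=\|\Pi_lu\|^2=\frac{(1+L)j_l/p}{1+Lj_l/p},\qquad\tan^2\theta_l=\frac{p/j_l-1}{1+L}.
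\]
Choose $y_l$ in a plane containing $u$ and $\Pi_lu$, on the side of $u$ opposite to $\Pi_lu$. It then makes the angle $\phi+\theta_l$ with $\Pi_lu$. The step changes the $l$th block of $N_i$ to $(I-y_ly_l^\top)\Pi_lB$. Applying this matrix to $u$ shows that its squared norm is at least
\[
(1+L)\cos^2\theta_l\,\sin^2(\phi+\theta_l)\ \longrightarrow\ \big(\zeta+\sqrt{p/j_l-1}\big)^2\qquad(L\to\infty).
\]
The convergence is uniform over the finitely many values of $j_l$, and $L\to\infty$ as $\omega\to\infty$. Since $\sum_lj_l=mr$, at least half of the blocks have $j_l\le2m$, and these have $p/j_l-1\ge1$. Hence
\[
\frac{\beta'}{\beta}\ge\frac{\zeta^2+\zeta}{\zeta^2+p}-o(1)=1+\frac1{16m+1}-o(1)\qquad(\omega\to\infty).
\]
This gives (b) for large $\Omega$ and proves the claim.

Start from $\alpha=1$ and $\beta=\eta^2$, and apply the claim repeatedly. Stop if $\omega<\Omega$ or if (a) has occurred. In that case, fill the remaining positions with arbitrary factors having exactly $k$ columns, which the algorithm leaves unchanged. There are three outcomes.
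\begin{itemize}
\item If (b) holds at all $D$ steps, then \eqref{eq:final} bounds the error below by
\[
\big((1+\tfrac1{18m})^{D/2}-1\big)\eta\ge\big(e^{d/(200m)}-1\big)\eta.
\]
\item If we stop with $\omega<\Omega$, then the error is at least $(1+\Omega)^{-1/2}-\eta$, again by \eqref{eq:final}.
\item If (a) occurs, then $\|\Th\|^2\le(1-1/r)\|\T\|^2$, so the error is at least $1/(2r)$.
\end{itemize}
For small enough $\eta$, the last two bounds also exceed $(e^{d/(200m)}-1)\eta$. Now \eqref{eq:near} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:detupper}}\label{app:detupper}

\textbf{Existence.}
Let $K=A^\top A$ have rank greater than $k$, and write $R_J=A-\Pi_JA$. The Gram determinant of the columns $(A_{:,J}\mid Av_j)$ can be computed in two orders, which gives
\[
\det(K_{J,J})\,\|R_Jv_j\|^2=\lambda_j\det\big((K-\lambda_jv_jv_j^\top)_{J,J}\big).
\]
The sum over all $k$-sets $J$ is $\lambda_je_k(\lambda_{-j})$. Here $e_k$ is the elementary symmetric polynomial, and $\lambda_{-j}$ is the list of eigenvalues without $\lambda_j$. Each of these numbers is at most $e_{k+1}(\lambda)$, and their sum over $j$ is $(k+1)e_{k+1}(\lambda)$. Since $\sum_jw_j=2$, the inequality \eqref{eq:rule} holds on average with weights $\det K_{J,J}$. So it holds for some $J$.

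\textbf{One step.}
Put $\eps_i=\|\T_i-\T_i^{(r)}\|$ and $b_i=\|\T_i-\T_{i+1}\|^2$. We show that
\begin{equation}\label{eq:potential}
\eps_{i+1}^2+b_i/4\le(1+32/m)\,\eps_i^2 .
\end{equation}
This is clear if $A=A_i$ has rank at most $k$. Otherwise write $\eps=\eps_i$, $b=b_i$, $R=A-\Pi_{J_i}A$ and $Z=\mat_{(\cdot,i)}\T_i^{(r)}$. Let $Q=ZZ^\dagger$, an orthogonal projector of rank at most $r$. The matrix $QA=Z(Z^\dagger A)$ is also the flattening of a tensor of multilinear rank at most $(r,\ldots,r)$. It is the unique closest matrix to $A$ with columns in the range of $Q$. By optimality, $Z=QA$.

Since $\langle A,R\rangle=b$,
\[
\eps_{i+1}^2\le\|A-R-Z\|^2=\eps^2-b+2\sum_j\langle Zv_j,Rv_j\rangle .
\]
By \eqref{eq:rule}, the number $a=\sum_{j\le r}\|Rv_j\|^2$ is at most $2b/m$. Writing $Z=A-(A-Z)$ and using $\langle Av_j,Rv_j\rangle=\|Rv_j\|^2$, we get
\[
\sum_{j\le r}\langle Zv_j,Rv_j\rangle\le a+\eps\sqrt a\le2b/m+\eps\sqrt{2b/m}.
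\]
Terms with $\lambda_j=0$ vanish. For the others, $Zv_j=\sqrt{\lambda_j}\,Qy_j$ with orthonormal left singular vectors $y_j$, and $\sum_j\|Qy_j\|^2\le r$. Moreover $\sum_{j>r}\lambda_j\le\eps^2$. Cauchy--Schwarz and \eqref{eq:rule} give
\[
\sum_{j>r}\langle Zv_j,Rv_j\rangle\le\Big(r\sum_{j>r}\lambda_j\|Rv_j\|^2\Big)^{1/2}\le\eps\sqrt{2b/m}.
\]
For $m\ge8$ we conclude that
\[
\eps_{i+1}^2\le\eps^2-b/2+4\eps\sqrt{2b/m}\le\eps^2-b/4+32\eps^2/m,
\]
which is \eqref{eq:potential}.

\textbf{Summation.}
By \eqref{eq:potential}, the quantity $\eps_i^2+\frac14\sum_{j<i}b_j$ grows by a factor of at most $1+32/m$ per step. Hence $\sum_{i=1}^db_i\le4e^{32d/m}\eps_1^2$, and
\[
\|\T-\Th\|\le\sum_{i=1}^d\sqrt{b_i}\le2\sqrt d\;e^{16d/m}\,\eps_1 .
\]
This is the stated bound. \qed

\end{document}
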